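# Auditing Langevin Unlearning Is Intractable: Public Data Can Encrypt the Forget Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Certificates for Langevin unlearning bound the Rényi divergence between the unlearned and retrained weight distributions. To judge their tightness, Inane et al. (2026) estimate this divergence from many models trained on public and private data. We ask whether any efficient procedure can do so reliably. Under standard assumptions the answer is no, even for **regularized logistic regression with condition number arbitrarily close to one**, and even when the auditor knows all the data. We show that a public dataset can make noisy gradient descent evaluate a prescribed circuit on the private data and the random initialization. Unlearning then erases the circuit's inputs and keeps its output. In particular, the unlearned model can hold an **encryption of the forget set** that no efficient audit detects. Approximating the total variation distance to retraining is complete for statistical zero knowledge. For every order $\alpha>1$, approximating the Rényi divergence within any polynomial factor is NP-hard with polynomially bounded parameters, and $\Pi_2^p$-hard in general.

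## 1 Introduction

Langevin unlearning trains a model by projected noisy gradient descent (PNGD) and answers a deletion request by continuing on the retained data (Chien et al., 2024). Inane et al. (2026) study it with a finite training horizon and a public dataset that is never deleted. They bound the divergence $D_\alpha(\pi_R^{T+K}\|\pi_U^K)$ between retraining and unlearning. Since the bound may be loose, they also estimate the divergence by training a discriminator on 30,000 linear classifiers from each distribution.

Suppose the bound is large and the estimate is small. Can one find out efficiently which is closer to the truth? For arbitrary programs this is known to be hard. Here the program is noisy gradient descent on a smooth, strongly convex loss, started from a Gaussian. For an isotropic quadratic loss without projection, the divergence has a closed form. One might expect nearly isotropic logistic regression to be almost as easy.

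We show that, in total variation, it is as hard as the general case.

- **Public data can program the training run.** It can make the unlearned model reveal the output of a chosen circuit and almost nothing else (Theorem 3.1).
- **Unlearning can fail while passing every efficient audit.** The publisher of the public data recovers the deleted records with a secret key (Theorem 4.1).
- **The difficulty depends on the divergence.**
  - Auditing in total variation is SZK-complete (Theorem 4.2).
  - Auditing in Rényi divergence is NP-hard, and $\Pi_2^p$-hard in general. No efficiently checkable Rényi certificate is always tight to a polynomial factor, unless the polynomial hierarchy collapses (Theorem 5.1).

These are worst-case results. They do not show that estimates on natural datasets are wrong.

## 2 Related work

### 2.1 Auditing unlearning

Inane et al. (2026) use the variational representations of Birrell et al. (2021, 2023). Kim et al. (2026) give statistical guarantees for variational Rényi audits. Ribero et al. (2026) and Sarmasarkar et al. (2026) develop tests for unlearning. Our lower bounds apply to every polynomial-time method, including methods that inspect the data and simulate training.

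For distributions sampled by arbitrary circuits, Sahai and Vadhan (2003) prove that approximating total variation is complete for SZK, the class of problems with statistical zero-knowledge proofs. Gaboardi et al. (2020) show that approximating the privacy level of loop-free programs is NP-hard and coNP-hard. Those reductions choose the program. Ours chooses only the data and hyperparameters of one convex learner.

### 2.2 Planting computation in training

Gradient methods can simulate computation through a designed network and initialization (Abbe and Sandon, 2020). The closest precedent for our construction is Chatziafratis et al. (2019), who program noiseless online gradient descent for support vector machines through an ordered sequence of examples. We have full-batch updates, a random start, noise at every step and strict contraction. We must also control the entire final distribution, so that intermediate values do not leak.

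Poisoned data (Tramèr et al., 2022) and corrupted pretrained models (Feng and Tramèr, 2024) can amplify privacy leakage. Goldwasser et al. (2022) construct cryptographically undetectable backdoors planted by a malicious trainer. Leaking a secret under the attacker's public key is the idea of kleptography (Young and Yung, 1997). Here an honest trainer performs the encryption.

## 3 Computing with Public Data

### 3.1 Preliminaries

**Problem setting.** Write $\operatorname{sp}(u)=\log(1+e^u)$ and $s=\operatorname{sp}'$. A labelled example $(x,y)$ is stored as the record $z=-yx\in\mathbb R^d$, with $d\ge2$. The loss and the PNGD update are

$$
\mathcal L_D(\theta)=\frac m2\|\theta\|^2+\frac1{|D|}\sum_{z\in D}\operatorname{sp}(\langle z,\theta\rangle),
\qquad
\theta_{t+1}=\Pi_\Theta[\theta_t-\eta\nabla\mathcal L_D(\theta_t)+\xi_t].
$$

Here $\xi_t\sim\mathcal N(0,2\eta\sigma^2I)$, $\Theta$ is the centered ball of radius $R$, and $\theta_0$ is a draw from $\mathcal N(0,\tau^2I)$ projected onto $\Theta$.

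**Weight distributions.** The unlearning distribution $\pi_U^K$ results from $T\ge1$ steps on $D=D_{\rm pub}\cup D_{\rm priv}$, followed by $K$ steps on $D\setminus D_{\rm forget}$. The retraining distribution $\pi_R^{T+K}$ uses $D\setminus D_{\rm forget}$ throughout.

**Instances.** An instance lists the records and the rational hyperparameters. Multiplicities are written in binary and $T,K$ in unary. Algorithms read weights rounded to polynomially many bits.

The *magnitude* of an instance is the largest of $|D|$, the record norms, and $m,\sigma,\tau,R$ and their inverses. A family is *polynomially bounded* if its magnitude, $T$, $K$ and $1/\eta$ are $d^{O(1)}$.

Fix any $\kappa>1$. An instance is *$\kappa$-conditioned* if $\eta m\le1/8$ and both training losses satisfy $mI\preceq\nabla^2\mathcal L\preceq\kappa mI$ everywhere.

**Definition 3.1 (Threshold circuit).** A circuit $\mathsf C(b,\omega)$ of size $N$ and depth $\Delta\in[2,N]$ has $N$ nodes, arranged in levels.

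- Level 0 has one *seed* for each uniform random bit $\omega_i$.
- Level 1 has the *literals* $\omega_i$ and $1-\omega_i$, and the *message* bits $b_j$.
- A higher node $g$ is a gate $\mathbf 1\{\sum_jw_{gj}v_j>\vartheta_g\}$ of the values $v_j$ of lower non-seed nodes. The weights are integers, $\vartheta_g\in\mathbb Z+\frac12$, and $\sum_j|w_{gj}|+|\vartheta_g|\le N$.

The outputs are the nodes of level $\Delta$. Every Boolean circuit takes this form after adding copy gates and padding.

### 3.2 What the unlearned model can contain

**Theorem 3.1 (Simulation by public data).** There is a constant $C=C(\kappa)$ with the following property. Let $\mathsf C$ be a circuit, let $\delta\in(0,\frac12)$ and $\eta\in(0,\frac18]$ be rational, and put $B=(N/\delta)^{C\Delta}$. In time polynomial in the input length and $1/\eta$, one can construct:

- a public dataset in dimension $d=N+3$;
- hyperparameters with step size $\eta$, $m=1$ and $T,K\le C\eta^{-1}\log B$;
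- for any given message $b$, a private dataset with $n_{\rm priv}\le\delta n_{\rm pub}$.

With $D_{\rm forget}=D_{\rm priv}$, the instance is $\kappa$-conditioned and has magnitude at most $B$. There are an efficient decoder $\mathsf{Dec}$ and an efficient randomized simulator $\mathsf{Sim}$, independent of $b$, such that

$$
\operatorname{TV}\big(\mathsf{Dec}(\pi_U^K),\,\mathsf C(b,\omega)\big)\le\delta,
\qquad
\operatorname{TV}\big(\pi_U^K,\,\mathsf{Sim}(\mathsf C(b,\omega))\big)\le\delta.
$$

The same bounds hold for $\pi_R^{T+K}$ with $b$ replaced by $0$. Consequently,

$$
\Big|\operatorname{TV}(\pi_U^K,\pi_R^{T+K})-\operatorname{TV}\big(\mathsf C(b,\omega),\mathsf C(0,\omega)\big)\Big|\le2\delta. \tag{1}
$$

*Proof sketch.* Each node receives a weight coordinate, and the initial signs of the seeds supply $\omega$. A public record with a large margin acts as a gate. Higher levels use smaller scales, so gates barely disturb their inputs. Three further coordinates form a clock, which turns off all gates at time $T$ and lowers the curvature in the output directions. The outputs then decay more slowly than the other nodes. After $K$ steps, they are the only nodes above the noise. The full proof is in Appendix A.

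**Remark (Unit-norm features).** The bound $B$ does not depend on $\eta$. Take $\eta=4/(B^2+4)$, multiply the weights by $B$, and divide the records by $B$. The records now lie in the unit ball, $m=B^{-2}$, and the step size is $1/(\frac14+m)$. This is the step size in the logistic example of Inane et al. (2026). For constant depth and inverse-polynomial $\delta$, the instance remains polynomially bounded.

## 4 Auditing in Total Variation: The Role of Cryptography

The private data in Theorem 3.1 consists of cohorts of identical records. Cohort $j$ has a feature equal to a fixed multiple of $b_j$. Recovering $b$ therefore recovers the forget set.

**Theorem 4.1 (Public data with a trapdoor).** Assume that Regev's (2009) encryption scheme is semantically secure, as follows from the hardness of learning with errors. Let the message length and $1/\delta$ be polynomial in the security parameter. One can efficiently generate a public dataset, hyperparameters and a secret key such that, for every $b$, the instance is polynomially bounded and $\kappa$-conditioned, and:

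1. The key recovers $b$ from one draw of $\pi_U^K$, and returns $0$ on one draw of $\pi_R^{T+K}$, each with probability at least $1-\delta-\mathrm{negl}$.
2. Every polynomial-time auditor distinguishes a draw of $\pi_U^K$ from a draw of $\pi_R^{T+K}$ with advantage at most $2\delta+\mathrm{negl}$. This holds even if it knows $D_{\rm pub}$, $D_{\rm priv}$ and all hyperparameters.

Probabilities include key generation.

*Proof sketch.* Apply Theorem 3.1 to the encryption circuit. See Appendix B.1.

An auditor that knows the data can train its own models. Part 2 therefore covers shadow-model attacks and discriminators trained on polynomially many runs.

**Theorem 4.2 (Exact complexity in total variation).** Distinguishing $\operatorname{TV}(\pi_U^K,\pi_R^{T+K})\ge\frac23$ from $\operatorname{TV}(\pi_U^K,\pi_R^{T+K})\le\frac13$ is SZK-complete. It remains so for $\kappa$-conditioned instances.

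*Proof sketch.* Hardness follows from (1). For membership, a fine rounding of the weights nearly preserves total variation and can be sampled by a circuit. See Appendix B.2.

## 5 Auditing the Rényi Divergence

Recall that $D_\alpha(P\|P')=\frac1{\alpha-1}\log\int(dP/dP')^\alpha\,dP'$. For $\alpha>1$, exponentially rare initializations can determine its value.

**Theorem 5.1 (Hardness of Rényi audits).** Fix $\alpha>1$, $\kappa>1$ and $k\ge2$. Write $D_\alpha=D_\alpha(\pi_R^{T+K}\|\pi_U^K)$, and consider $\kappa$-conditioned instances.

1. Distinguishing $D_\alpha\ge d^k$ from $D_\alpha\le d^{-k}$ is NP-hard, even for polynomially bounded instances. The same holds for the reverse divergence.
2. Without the polynomial bound, distinguishing $D_\alpha\le d$ from $D_\alpha\ge d^k$ is $\Pi_2^p$-hard.

*Proof sketch.* For part 1, the circuit releases the private bit only when the initialization satisfies a given formula. For part 2, it compares all assignments to some variables with those that extend to a satisfying assignment. The upper bounds on $D_\alpha$ must also account for initializations on which gates take fractional values. See Appendix C.

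**Remark (Tight certificates).** Suppose an efficient verifier accepts some certificate whenever $D_\alpha\le d^{-k}$, and accepts none when $D_\alpha\ge d^k$. Even allowing constant-round interaction, part 1 gives $\mathrm{coNP}\subseteq\mathrm{AM}$. This collapses the polynomial hierarchy (Boppana et al., 1987). In contrast, $\mathrm{SZK}\subseteq\mathrm{AM}\cap\mathrm{coAM}$ (see Sahai and Vadhan, 2003). Both answers in Theorem 4.2 thus have constant-round interactive certificates, although the prover need not be efficient.

## 6 Future Work

The reduction chooses the hyperparameters together with the data, and its polynomial exponents are large. It is not a practical attack. It also uses an initialization much wider than the noise floor, and a training horizon short enough for that initialization to matter. We leave open the complexity of auditing after training to stationarity, and the case of a single deleted record. It would also be useful to find checkable conditions on public data under which variational estimates are accurate.

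## 7 Conclusion

Strong convexity gives efficiently computable upper bounds for Langevin unlearning, but it does not make the true divergence tractable. For nearly isotropic logistic regression, public data can hide the forget set from every efficient audit while leaving it recoverable. A small empirical estimate therefore cannot replace a certificate without further assumptions on the data.

## A Proof of Theorem 3.1

### A.1 The potential

Fix a rational $\gamma\in(0,\frac12]$ with $1+3\gamma\le\kappa$. Constants in this appendix depend only on $\gamma$. We work in units where $m=\tau=1$ and rescale in Lemma A.1.

The construction has two free parameters: $Q\ge CN^{10}$, with $C$ sufficiently large, and $\rho\in[1,Q^{1/4}]$. Set

$$
r=1+2\gamma,\qquad \lambda_i=1-\eta(1+i\gamma)\quad(i=0,1,2),\qquad G=Q^{\Delta+2},
$$

$$
K_0=\Big\lceil\frac{3\log G}{\gamma\eta}\Big\rceil,\qquad T=10K_0,\qquad K=K_0+\lceil1/\eta\rceil,
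$$

$$
a_l=\lambda_1^TQ^{-l-1},\qquad \sigma=a_\Delta\lambda_0^{K_0}/\rho,\qquad E=\sigma^{-2},\qquad R=E^7.
$$

We have $\lambda_{i+1}/\lambda_i\le e^{-\eta\gamma}$, $\lambda_0/\lambda_2\le e^{8\eta\gamma/3}$ and $\lambda_2\ge e^{-3\eta}$. Hence

$$
\begin{gathered}
(\lambda_{i+1}/\lambda_i)^{K_0}\le G^{-3},\qquad \lambda_0^{K_0}\le G^{-6},\qquad (\lambda_0/\lambda_2)^{2K_0}\le2G^{16},\\
G^{-O(1)}\le\sigma\le\min\{a_\Delta G^{-6},\ \lambda_0^{T+K}\}.
\end{gathered}\tag{2}
$$

**The clock** has coordinates $c_0,c_1,h$. Put $f(t)=(1-\lambda_0^t)/(1-\lambda_1^t)$ and

$$
u_*=E^{-5}\big(c_0-f(T-\tfrac12)c_1-h\big),\qquad H=h/E^3,
$$

$$
V_{\rm clock}=\tfrac12(c_0-E^6)^2+\tfrac{1+\gamma}2(c_1-E^6)^2+\tfrac12h^2+E^8G^3\operatorname{sp}(u_*).
$$

**The nodes** have coordinates $\theta_j$ and normalized values $v_j=\theta_j/a_{l(j)}$, where $l(j)$ is the level. Treat each literal as a gate reading its seed, with weight $\pm1$ and threshold $\frac12$. For gates and outputs respectively, define

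$$
u_g=\sqrt Q\Big(\sum_jw_{gj}v_j-\vartheta_g\frac{c_1}{E^6}-\frac{v_g}Q\Big)-H,
\qquad
\Psi_g=4\gamma E^2\sum_\pm\operatorname{sp}(\pm\theta_g/E-H).
$$

Let $\mu_j$ be $1+\gamma$ for seeds, $1$ for outputs, and $r$ otherwise. The potential is

$$
V_b=V_{\rm clock}+\sum_j\frac{\mu_j}2\theta_j^2
+\sum_{\text{gates}}r\sqrt Q\,a_{l(g)}^2\operatorname{sp}(u_g)
+\sum_{\text{outputs}}\Psi_g
-ra_1\sum_{\text{messages}}b_j\theta_j .
$$

Call the negative gradient of a term its *force*. Differentiation gives three facts.

- **(F1)** Gate $g$ exerts force $ra_{l(g)}s(u_g)$ on $\theta_g$. The gates that read node $j$ exert total force at most $2N^2a_{l(j)}/Q$ on it. The gate Hessians sum to norm $O(N^3/\sqrt Q)$.
- **(F2)** The force of $\Psi_g$ on $\theta_g$ is $-8\gamma s'(u)\theta_g$, for some $u$ with $|u+H|\le|\theta_g|/E$. Also $\nabla^2\Psi_g\preceq2\gamma(e_ge_g^\top+E^{-4}e_he_h^\top)$.
- **(F3)** The terms outside $V_{\rm clock}$ exert total force $O(N\sigma^2)$ on the clock. The softplus term in $V_{\rm clock}$ has Hessian $O(G^3/E^2)$.

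### A.2 Realization as logistic regression

**Lemma A.1.** There is a $\kappa$-conditioned instance of magnitude $G^{O(1)}$, with $n_{\rm priv}\le n_{\rm pub}/G$, in which only the private records depend on $b$. After a dilation of the weights, it has the parameters above. In those units, its learning and retain gradients are within $\sigma^2$ of $\nabla V_b$ and $\nabla V_0$ on $\Theta$.

*Proof.* Up to a constant, $V_b-\frac12\|\theta\|^2$ is a positive combination of linear functions, squared coordinates, and softplus functions of linear forms. For small $\zeta>0$, replace

$$
\langle v,\theta\rangle\ \text{ by }\ \tfrac2\zeta\operatorname{sp}(\zeta\langle v,\theta\rangle),
\qquad
\tfrac12x^2\ \text{ by }\ \tfrac2{\zeta^2}\big[\operatorname{sp}(\zeta x)+\operatorname{sp}(-\zeta x)\big].
$$

The gradient errors on $\Theta$ are $O(\zeta\|v\|^2R)$ and $O(\zeta^2R^3)$. The new Hessians are at most $\zeta\|v\|^2/2$ and $1$.

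We obtain $\frac12\|\theta\|^2+\sum_ip_i\operatorname{sp}(\langle z_i,\theta\rangle)$. Each message node contributes one term, whose weight does not depend on $b$. Declare these terms private and the others public.

Round the $z_i$ to rationals and the $p_i$ to integer multiples $n_iw$ of a small $w$. Give record $i$ multiplicity $n_i$. Pad the public set with zero records, choosing $W=wn_{\rm pub}$ to be a perfect square.

Use the records $\sqrt Wz_i$, and divide $\sigma,\tau,R$ by $\sqrt W$. PNGD on the public set, dilated by $\sqrt W$, is then exactly PNGD on the rounded public potential. Learning adds the private terms and multiplies every $p_i$ by $n_{\rm pub}/(n_{\rm pub}+n_{\rm priv})$.

Choose in turn $\zeta$, the rounding precision, and $n_{\rm priv}/n_{\rm pub}$ to be sufficiently small fixed powers of $1/G$. The total gradient error is then at most $\sigma^2$. By (F1)–(F3), both Hessians lie between $I$ and $(1+2\gamma+O(N^3/\sqrt Q))I\preceq\kappa I$. ∎

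### A.3 The trajectory

Index unlearning by $t=T,\dots,T+K$, and regard retraining as a run with $b=0$.

Let $\mathcal G$ be the event that every coordinate of the initial Gaussian has absolute value at most $G$, and every coordinate of every partial sum $\sum_{i<t}\xi_i$, $t\le T+K$, has absolute value at most $\sigma G^2$. Since $\eta(T+K)=O(\log G)$, the Gaussian maximal inequality gives

$$
\Pr(\mathcal G^c)\le e^{-G^2/4}. \tag{3}
$$

Let $x_i$ be the initial Gaussian coordinate of seed $i$, and set $\omega_i=\mathbf 1\{x_i\ge0\}$. Define *settled* nodes recursively:

- Message nodes and false literals are settled.
- A true literal is settled if $|x_i|\ge1/Q$.
- A higher gate is settled if its value is the same under every Boolean assignment to its unsettled predecessors.

With probability at least $1-N/Q$, all non-seed nodes are settled. Below, vectors indexed by the outputs are extended by zero to $\mathbb R^d$.

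**Lemma A.2.** There are numbers $\rho_t\in[\rho/4,2\rho]$ and an efficiently samplable process $\Xi_t$, depending only on the noise and the initial clock coordinates, with the following properties. The output coordinates of $\Xi_t$ are centered Gaussians of variance at most $2\sigma^2$. On $\mathcal G$, there is $y\in[0,1]^{\rm outputs}$, equal to $\mathsf C(b,\omega)$ on settled outputs, such that

$$
\|\theta_t-\Xi_t-\rho_t\sigma y\|\le Q^{-1/5}\sigma
\qquad(T+K_0\le t\le T+K).
$$

*Proof.* Work on $\mathcal G$. Until the projection acts, each coordinate satisfies a recursion

$$
X_{t+1}=(1-\eta r_t)X_t+\eta F_t+\xi_t,\qquad r_t\in[1,2].
$$

For outputs, $r_t$ includes the term in (F2). Otherwise it is constant. The forcing contributes at most $\sup|F_t|$ to the solution. The noise enters with increasing weights in $[0,1]$, so summation by parts bounds its contribution by $2\sigma G^2$. Therefore

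$$
|\theta_j|\le2G,\qquad |h|\le2E^3G^3,\qquad |c_i-E^6(1-\lambda_i^t)|\le2E^3G^3. \tag{4}
$$

By induction on $t$, the projection never acts.

**Step 1: the clock switches at time $T$.** For $K_0\le t\le T+K$, differentiation and (2) give $f'(t)\ge\eta\lambda_0^t/2\ge\eta\sigma/2$. By (4), $u_*$ is within $1$ of

$$
E(1-\lambda_1^t)\big(f(t)-f(T-\tfrac12)\big).
$$

Whenever $\eta|t-T+\frac12|\ge1/G$ in this range, $u_*$ therefore has the sign of $t-T+\frac12$ and absolute value at least $G$.

Put $n_0=\lfloor2/(G\eta)\rfloor$, $T_-=T-n_0$ and $T_+=T+2n_0+1$. The preceding condition holds for $t<T_-$ and for $t\ge T+n_0$. Up to accumulated error $O(G/E^3)$, the variable $H$ follows

$$
H_{t+1}=\lambda_0H_t+\eta G^3s(u_*),\qquad H_0=0.
$$

Using $\lambda_0^{K_0}\le G^{-6}$ and $\eta(n_0+1)\ge2/G$, we obtain

$$
|H_t|\le2G^{-3}\quad(2K_0\le t\le T_-),
\qquad H_t\ge G^2\quad(t\ge T_+). \tag{5}
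$$

There are $3n_0$ steps between these ranges, and $3n_0\eta\le6/G$. By (F2), an output has $|r_t-r|\le1/G$ in the first range and $r_t-1=O(e^{-G^2/2})$ in the second.

**Step 2: learning evaluates the circuit.** By (F1) and (2), a seed satisfies

$$
v_i(t)=Qx_i\lambda_1^{t-T}+O(N^2/Q). \tag{6}
$$

Every other node satisfies

$$
v_g(t+1)=(1-\eta r_t)v_g(t)+\eta r\,s_t+O(\eta N^2/Q)+\xi_{t,g}/a_{l(g)}. \tag{7}
$$

Here $s_t=s(u_g)$ for gates and $s_t=b_g\mathbf 1\{t<T\}$ for messages. Non-outputs have $r_t=r$. The accumulated noise in (7) is at most $2G^{-4}$.

Let $n_1=\lceil\eta^{-1}\log Q\rceil$ and $t_l=T_--(\Delta-l)n_1$. Then $\eta(T-t_0)\le2\log G$, so $t_0\ge9K_0$. Initially $|v_g(0)|\le G^2\lambda_1^{-T}$. For $t_0\le t\le T_-+1$, its contribution to (7) is at most

$$
G^2\lambda_1^{-T}\cdot2(\lambda_0/\lambda_2)^{2K_0}\lambda_2^t
\le4G^{18}(\lambda_2/\lambda_1)^T\lambda_2^{t-T}
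\le4G^{-6}.
$$

Forcing from before time $2K_0$ contributes $O(G^{-6})$. Since $s_t\in[0,1]$, every non-seed value lies in $[-\epsilon,1+\epsilon]$ throughout this window, where $\epsilon=Q^{-1/2}$.

We claim that a settled node of level $l$ is within $\epsilon$ of its Boolean value for $t_l\le t\le T_-$. For messages this follows from (7).

For a settled gate, consider $t_{l-1}\le t\le T_-$. Use (6) if $l=1$, and the induction hypothesis otherwise. A linear function on a cube attains its extremes at vertices, so fractional values of unsettled predecessors do not reduce the margin. Thus $\sum_jw_{gj}v_j-\vartheta_g$ has the correct sign and absolute value at least $\frac12-N\epsilon$.

By (4) and (5), $u_g$ has the correct sign and $|u_g|\ge\sqrt Q/4$. Hence $s_t$ is within $1/Q$ of the Boolean value. After $n_1$ steps of (7), the error in $v_g$ is $O(N^2/Q)\le\epsilon$. This proves the claim. For outputs it also holds at time $T_-+1$.

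From then until $T_+$, output values move by $O(1/G)$. So $|v_g(T_+)-y_g|\le2\epsilon$ for a vector $y$ as in the statement.

**Step 3: unlearning erases the other nodes.** For $t\ge T_+$, equations (6) and (7) give $|v_j|\le2QG$ for all nodes. By (5), every gate has $u_g\le-G^2/2$. Each node therefore follows

$$
\theta_j(t+1)=(1-\eta\mu_j)\theta_j(t)+\xi_{t,j}+O(\eta\sigma^2).
$$

On node coordinates, let $\Xi$ solve this recursion without the error term, starting from zero at $T_+$. Its output variances are at most $2\eta\sigma^2/(1-\lambda_0^2)\le2\sigma^2$.

On clock coordinates, let $\Xi$ be unprojected noisy gradient descent on $V_{\rm clock}$, with the same initial Gaussian and noise. Contraction and (F3) bound the clock error by $O(N\sigma^2)$.

A non-output has $|\theta_j(T_+)|\le G^2a_\Delta$. For $t\ge T+K_0$, what remains of this value is at most

$$
2\lambda_1^{K_0}G^2a_\Delta\le2\rho\sigma/G.
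$$

For outputs, set $\rho_t=a_\Delta\lambda_0^{t-T_+}/\sigma$. This lies in $[\rho/4,2\rho]$ on the stated range. What remains of the output is $\rho_t\sigma y_g$, up to $4\epsilon\rho\sigma$. The total Euclidean error is $O(\sqrt N\,Q^{-1/4}\sigma)\le Q^{-1/5}\sigma$. ∎

### A.4 From trajectories to distributions

We use privacy amplification by iteration (Feldman et al., 2018). If two processes start at $x,x'$ and apply the same $n$ nonexpansive maps, each followed by $\mathcal N(0,\varsigma^2I)$ noise, then their final laws satisfy $D_\alpha\le\alpha\|x-x'\|^2/(2n\varsigma^2)$ for $\alpha\ge1$.

Apply this to the last $\lceil1/\eta\rceil$ retain steps, absorbing each projection into the next map and treating the last as post-processing. Let $X,X'$ be coupled starting points, with final laws $P,P'$. Pinsker's inequality and joint convexity give

$$
\operatorname{TV}(P,P')\le\mathbb E\min\Big\{1,\frac{\|X-X'\|}\sigma\Big\},
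\qquad
e^{(\alpha-1)D_\alpha(P\|P')}\le\mathbb E\exp\frac{\alpha^2\|X-X'\|^2}{4\sigma^2}. \tag{8}
$$

Let $\mathsf{Dec}$ threshold the output coordinates at $\rho\sigma/8$. By Lemma A.2, it is correct on every settled output if $\mathcal G$ holds and all output coordinates of $\Xi_{T+K}$ have absolute value at most $\rho\sigma/10$. These conditions fail with probability at most

$$
\beta=e^{-G^2/4}+2Ne^{-\rho^2/400}. \tag{9}
$$

Let $\mathsf{Sim}(y)$ sample $\Xi_{T+K_0}+\rho_{T+K_0}\sigma y$ and run the remaining retain steps. The process $\Xi$ is independent of $\omega$. So Lemma A.2 and (8) bound the simulation error by $Q^{-1/5}+N/Q+e^{-G^2/4}$. The decoding error is at most $N/Q+\beta$.

Take $Q$ to be a fourth power of order $C(N/\delta)^{10}$, and $\rho=Q^{1/4}$. Both errors are at most $\delta$. Data processing through $\mathsf{Dec}$ and $\mathsf{Sim}$ gives (1). ∎

## B Proofs for Section 4

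### B.1 Proof of Theorem 4.1

Regev's scheme encrypts a bit $b_j$ as $A\omega+b_j\lfloor q/2\rfloor e\bmod q$. Here $A$ is the public key, $e$ is a coordinate vector, $\omega$ is a fresh uniform bit vector, and $q$ is polynomially bounded. Decryption fails with negligible probability.

Each ciphertext bit is thus a Boolean function $\chi(u)$ of one integer linear form $u\in\{0,\dots,U\}$, with $U$ polynomially bounded. The identity

$$
\chi(u)=\chi(0)+\sum_{i=1}^U\big(\chi(i)-\chi(i-1)\big)\mathbf 1\{u>i-\tfrac12\}
$$

computes it with two levels of gates. Bitwise encryption is therefore a circuit of polynomial size and depth 3. Apply Theorem 3.1 with $\eta=1/8$.

Part 1 follows by applying $\mathsf{Dec}$ and decrypting.

For part 2, the instance and $\mathsf{Sim}$ are computable from the public key and $b$. Given an encryption of either $b$ or $0$, apply $\mathsf{Sim}$ and pass the result to the auditor. Finite precision adds negligible error, as in Appendix B.2. This distinguishes the two encryptions with advantage at least the auditor's advantage minus $2\delta+\mathrm{negl}$. Semantic security gives the claim. ∎

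### B.2 Proof of Theorem 4.2

Sahai and Vadhan (2003) prove the following. For constants $0<p_1<p_2^2$ with $0<p_2<1$, deciding whether two circuit-sampled distributions have total variation at least $p_2$ or at most $p_1$ is SZK-complete.

**Hardness.** Take circuits $\mathsf C_0,\mathsf C_1$ with thresholds $0.1$ and $0.9$. Apply Theorem 3.1 to $\mathsf C(b,\omega)=\mathsf C_b(\omega)$, with $\delta=0.1$ and $\eta=1/8$. Since $\log B$ is polynomial, so is the instance length. By (1), its total variation is at most $0.3$ or at least $0.7$, respectively.

**Membership.** Below, "poly" refers to the instance length. The last point $u$ before projection has a density $p$. It is a mixture of Gaussians with covariance $2\eta\sigma^2I$ and means of norm at most $2^{\rm poly}$.

The final law has density $p$ inside $\Theta$. On the boundary sphere it has surface density

$$
\theta\longmapsto R^{1-d}\int_R^\infty p(t\theta/R)\,t^{d-1}\,dt.
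$$

Both densities are bounded and Lipschitz with constants $2^{\rm poly}$. The volume and surface area of $\Theta$ are also at most $2^{\rm poly}$.

Label the final point by whether it is on the sphere and by its cell in a cubic grid. Passing to labels loses at most $2^{\rm poly}$ times the mesh in total variation. A mesh of $2^{-\rm poly}$ makes this loss at most $10^{-3}$.

Each update is $2^{\rm poly}$-Lipschitz. A circuit of size polynomial in the instance length and $\log(1/\zeta)$ can therefore simulate $u$ within distance $\zeta$, except with probability $\zeta$. Outside that event, the label can be wrong only if $u$ is within $O(\zeta)$ of the sphere, or $\Pi_\Theta u$ is within $O(\zeta)$ of a grid wall. The density bounds give probability at most $2^{\rm poly}\sqrt\zeta$ for this.

We can thus sample both label distributions within $10^{-3}$. This reduces the problem to the Sahai–Vadhan problem with $p_1=0.34$ and $p_2=0.66$. ∎

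## C Proof of Theorem 5.1

Use the construction of Appendix A with $\eta=1/8$ and a single message bit $b=1$. We may pad the circuits so that $N$ is large.

We first need a bound that holds outside $\mathcal G$. Couple learning and retraining with the same initialization and noise. Their gradients differ by at most $2a_1+2\sigma^2\le a_0$, and each update contracts distances by $\lambda_0$. Thus they are always within $a_0$ at time $T$. At time $T+K_0$,

$$
\|\theta^U-\theta^R\|\le a_0\lambda_0^{K_0}=Q^\Delta\rho\sigma\le G\sigma/Q.
$$

By (3), the event $\mathcal G^c$ contributes at most

$$
\exp\Big(\frac{\alpha^2G^2}{4Q^2}-\frac{G^2}4\Big)\le e^{-G^2/8} \tag{10}
$$

to the exponential moment in (8), provided $Q\ge2\alpha$.

For lower bounds, data processing gives, for every event $A$,

$$
D_\alpha(P\|P')\ge\log\frac1{P'(A)}-\frac\alpha{\alpha-1}\log\frac1{P(A)}. \tag{11}
$$

**Part 1.** Given a 3-CNF formula $\varphi$, compute its clauses at level 2 and their conjunction at level 3. The two outputs are

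$$
\varphi(\omega)\wedge b,\qquad\varphi(\omega)\wedge\neg b.
$$

Take $\rho=Q^{1/4}$, where $Q$ is a sufficiently large fixed power of $d$, depending on $\alpha,\kappa,k$. The depth is 4, so the instance is polynomially bounded.

Suppose $\varphi$ is unsatisfiable. For every initialization, some clause contains only false literals. That clause, the conjunction and both outputs are settled at zero, even if some seeds are close to zero. On $\mathcal G$, Lemma A.2 puts the coupled runs within $2Q^{-1/5}\sigma$ at time $T+K_0$. By (8) and (10), in either direction,

$$
e^{(\alpha-1)D_\alpha}\le e^{\alpha^2Q^{-2/5}}+e^{-G^2/8}.
$$

Hence $D_\alpha\le d^{-k}$.

Suppose $\varphi$ is satisfiable. With probability at least $3^{-N}$, the seeds encode a satisfying assignment and all have $|x_i|\ge1/Q$. Under retraining, the second output then has value one. So it is decoded as one with probability at least $3^{-N}-\beta\ge4^{-N}$. Under unlearning it is always settled at zero, so it is decoded as one with probability at most $\beta\le e^{-\rho^2/500}$. By (11),

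$$
D_\alpha(\pi_R^{T+K}\|\pi_U^K)\ge\frac{\rho^2}{500}-\frac\alpha{\alpha-1}N\log4\ge d^k. \tag{12}
$$

The first output gives the same bound in the reverse direction.

**Part 2.** Deciding $\forall\omega'\,\exists\omega''\,\varphi(\omega',\omega'')$ for a 3-CNF formula is $\Pi_2^p$-complete. Use the circuit

$$
\mathsf C(b,\omega',\omega'')=\big(\omega',\ \neg b\vee\varphi(\omega',\omega'')\big).
$$

Let $\rho$ be a sufficiently large fixed power of $d$. Choose $Q\ge e^{3\alpha^2\rho^2N}$ with $\log Q$ polynomial. The instance then has polynomial length.

Suppose some $\omega'$ has no witness. The decoder returns $(\omega',1)$ with probability at least $4^{-N}$ under retraining. Under unlearning, this probability is at most $N/Q+\beta\le e^{-\rho^2/500}$. So (12) holds again.

Suppose every $\omega'$ has a witness, and fix one for each. Construct a modified unlearning run from the retraining randomness as follows. On $\mathcal G$, change the signs of the $\omega''$-seeds to match the witness for $\omega'$. Outside $\mathcal G$, change nothing.

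Sign changes preserve the Gaussian measure, the event $\mathcal G$ and the process $\Xi$. There are at most $2^N$ sign patterns, so the final law $\widetilde\pi$ of this run satisfies $\widetilde\pi\le2^N\pi_U^K$. Therefore

$$
D_\alpha(\pi_R^{T+K}\|\pi_U^K)\le D_\alpha(\pi_R^{T+K}\|\widetilde\pi)+N\log2.
$$

Compare retraining with the modified run at time $T+K_0$. There are three cases.

- If $\mathcal G$ holds and every $|x_i|\ge1/Q$, both circuits output $(\omega',1)$. The distance is at most $2Q^{-1/5}\sigma$.
- The rest of $\mathcal G$ has probability at most $N/Q$. Both vectors $y$ in Lemma A.2 lie in the unit cube, so the distance is at most $3\rho\sqrt N\sigma$.
- Outside $\mathcal G$, the runs share their initialization and noise, so (10) applies.

By (8),

$$
e^{(\alpha-1)D_\alpha(\pi_R^{T+K}\|\widetilde\pi)}
\le e^{\alpha^2Q^{-2/5}}+\frac NQe^{9\alpha^2\rho^2N/4}+e^{-G^2/8}=1+o(1).
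$$

Hence $D_\alpha(\pi_R^{T+K}\|\pi_U^K)\le N\log2+o(1)\le d$. ∎
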